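# Perturbed Newton methods for Kojima's system: local superlinear convergence is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klatte and Kummer regularize the Newton matrix of Kojima's system and obtain quadratic convergence under conditions which can be tested by determinants. We show that such conditions cannot be weakened to an algorithmically checkable one which is necessary and sufficient for local superlinear convergence. The result concerns two of their perturbations, used with B-derivatives and one positive parameter which depends continuously on the iterate and is at most proportional to the residual. For one fixed (large) problem size, we assign to each Turing machine a projection problem onto a rational polyhedral cone, with a Slater point and a unique KKT point. If the machine halts from all configurations, the method converges locally with a multi-step quadratic rate. Otherwise it converges only linearly from certain points arbitrarily close to the solution.

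**Key words.** Generalized Newton methods, Kojima's function, regularization, regularity conditions, undecidability.

**AMS classification.** 90C53, 49J52, 90C20, 03D35.

## 1 Introduction

Given an $(m,n)$-matrix $A$ and $c\in\mathbb R^n$, let us look at the projection problem

$$\min\ \tfrac12\|x-c\|^2\quad\text{subject to}\quad Ax\le 0. \tag{1.1}$$

Its KKT points correspond to the zeros $z=(x,y)$ of *Kojima's function* [10],

$$\Phi(x,y)=\big(x-c+A^{\mathsf T}y^+,\ Ax-y^-\big),\qquad y_i^+=\max\{0,y_i\},\quad y_i^-=\min\{0,y_i\}. \tag{1.2}$$

For general nonlinear programs, Klatte and Kummer [9] solve $\Phi(z)=0$ by a scheme ALG1, in which the Newton matrix is perturbed by a term of order $\|\Phi(z)\|$. They prove local quadratic convergence under an injectivity condition (CI), which they express by determinants and by auxiliary quadratic programs. For B-derivatives (see also [14]), this condition is weaker than strong regularity. It still implies linear independence of the active gradients, although the perturbed equations remain solvable without it. So one would like to find a weaker condition of the same explicit kind which says exactly when ALG1 is fast.

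For methods with more expensive subproblems, linear independence has been removed. We refer to [17, 5] for stabilized SQP and to [6] for LP-Newton and constrained Levenberg–Marquardt methods. The recent semismooth Newton methods in [4, 7] treat degeneracy by correcting the dual iterate. It is noted in [7] that regularization alone does not guarantee a superlinear rate, and [11] shows that the Dennis–Moré condition is insufficient under degeneracy. Such results leave open whether the fast cases of ALG1 can be described by a regularity condition.

We prove that no checkable description exists, even for problems (1.1) of one fixed size with a unique KKT point. The method converges locally on all our problems, so only its rate is in question. To our knowledge, no result of this type was known for nonsmooth Newton methods. Non-computability results such as [12] concern the optimizers themselves, whereas here the data are rational and the solution is known.

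Our starting point is Hooper's theorem [8]. Encoding stacks by real numbers is classical [13, 15]. Mortality arguments were applied to piecewise affine maps in [2, 3] and, for integer states and boundedly many pieces, in [1]. In those papers the map can be designed for the purpose. Here it has to be the Newton iteration of a convex problem, and every nearby starting point, with any sign pattern of $y$, has to be controlled. Our tool for this is a system of twin constraints whose multipliers act as gates.

Section 2 states the scheme and the result. In section 3 we translate a Turing machine into two matrices. Section 4 builds problem (1.1) from them and analyses one Newton step, and section 5 completes the proof.

## 2 Newton's method and the main result

Let $z^*$ be a zero of $\Phi$ and $\chi\in\{0,1\}$. A *parameter rule* is a function $\tau(\cdot)$, continuous near $z^*$, which satisfies there, with some constant $C_\tau$,

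$$0<\tau(z)\le C_\tau\|\Phi(z)\|\qquad\text{if }\Phi(z)\ne0.$$

Examples are $\|\Phi(z)\|$ and $\|\Phi(z)\|^2$. The rule may depend on the problem in any way.

**Perturbed Newton scheme.** Given $z=(x,y)$ with $\Phi(z)\neq0$, put $\tau=\tau(z)$ and choose $J$ with

$$\{i: y_i>0\}\subset J\subset\{i:y_i\ge0\}. \tag{2.1}$$

The next iterate $z'=(x',y')$ solves

$$\begin{array}{ll}
x'-c+A_J^{\mathsf T}y_J'+\chi\tau(x'-x)=0,&\\
(Ax')_i=\tau(y_i'-y_i)&(i\in J),\\
(Ax')_i=y_i'+\chi\tau(y_i'-y_i)&(i\notin J).
\end{array}\tag{2.2}$$

If $\Phi(z)=0$, put $z'=z$. The resulting sequences are called *Newton sequences*, and we write $\varepsilon_k=\|z^k-z^*\|$.

This is ALG1 of [9] with the B-derivative (case 3 there, which includes the selections of cases 4 and 5). For $\chi=0$ it uses the penalty perturbation [9, (5.1)] with $t_i=\tau$. For $\chi=1$ it uses the diagonal shift [9, (5.3)] with $t_j=\tau$ and $t_{n+i}=-\tau$.

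**Lemma 1** *Let $z^*=(0,y^*)$ be a zero of $\Phi$, let $0<\tau\le1$, and let $J$ be any index set containing $\{i:y_i^*>0\}$. Then (2.2) has a unique solution. With $\varepsilon=\|z-z^*\|$ and constants independent of $\tau$,*

$$x'=O(\tau\varepsilon),\qquad y_J'-y_J^*=O(\varepsilon),\qquad y_i'=O(\tau\varepsilon)\quad(i\notin J).\qquad\diamond$$

*Proof.* We have $y^*\ge0$ and $c=A_J^{\mathsf T}y_J^*$. Put $w=(y-y^*)_J$, $w'=(y'-y^*)_J$, $\tau_1=\tau(1+\chi\tau)$ and $B=A_JA_J^{\mathsf T}+\tau_1I$. The first two lines of (2.2) are equivalent to

$$Bw'=\tau_1w+\chi\tau A_Jx,\qquad (1+\chi\tau)x'=\chi\tau x-A_J^{\mathsf T}w'.$$

By the singular value decomposition of $A_J$, both $\tau B^{-1}$ and $A_J^{\mathsf T}B^{-1}$ are bounded uniformly in $\tau$. This gives the first two estimates. The last line of (2.2) gives the third. □

A Turing machine is *mortal* if it halts from every configuration, that is, from every state and every content of its two-way infinite tape. Hooper [8] proved that **no algorithm decides whether a given Turing machine is mortal**. Since the configurations, seen from the head, form a compact space, a mortal machine halts within a uniformly bounded number of steps.

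**Theorem 1 (Rates and mortality)** *There are fixed $n,m$ and $c\in\{0,1\}^n$, and an algorithm which assigns to each Turing machine $\mathcal T$ a matrix $A\in\mathbb Q^{m\times n}$, such that (1.1) has a Slater point, $\Phi$ has a unique zero $z^*$, and the following holds for both values of $\chi$ and every parameter rule.*

*(i) All Newton sequences starting sufficiently close to $z^*$ converge to $z^*$ at least R-linearly.*

*(ii) If $\mathcal T$ is mortal, there are $K$ and $C$ such that all Newton sequences starting sufficiently close to $z^*$ satisfy*

$$\varepsilon_{k+K}\le C\varepsilon_k^2\qquad\text{for all }k. \tag{2.3}$$

*(iii) If $\mathcal T$ is not mortal, there are $\theta\in(0,1)$ and $C$ such that every neighborhood of $z^*$ contains a point $z^0\ne z^*$ whose Newton sequence satisfies*

$$C^{-1}\theta^k\varepsilon_0\le\varepsilon_k\le C\theta^k\varepsilon_0\qquad\text{for all }k. \tag{2.4}$$

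*No component of any $y^k$ vanishes along this sequence, so (2.1) leaves no choice.* ◇

Fix $\chi$ and a parameter rule for each problem. Call a condition on $A$ *checkable* if an algorithm decides it for rational $A$. Call it *sufficient* if, for problems with a unique zero $z^*$, it guarantees R-superlinear convergence ($\varepsilon_k^{1/k}\to0$) from all points near $z^*$.

**Corollary 1** *Let $n,m,c$ be as in Theorem 1.*

*(a) Every checkable sufficient condition is violated by infinitely many matrices $A$ for which (2.3) holds locally. In particular, no checkable condition is necessary and sufficient, and there is no weakest checkable sufficient condition.*

*(b) For the rule $\tau=\|\Phi\|$, the least possible $K$ in Theorem 1 (ii) is not bounded by any computable function of the encoding length of $A$.* ◇

*Proof.* (a) By (iii), the condition rejects the matrices of all immortal machines. If it rejected only finitely many matrices of mortal machines, then, together with a finite table, it would decide mortality. Moreover, accepting one of the rejected matrices with (2.3) gives a strictly weaker condition which is still checkable and sufficient.

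(b) For given $A$ and $K$, consider the statement that, for some $C,r>0$, all Newton sequences with $\varepsilon_0\le r$ satisfy $\varepsilon_K\le C\varepsilon_0^2$. It is a first-order sentence over the reals with rational coefficients, hence decidable by Tarski's theorem [16]. By Lemma 1 it remains true when $K$ increases, and in case (iii) it is false for all $K$. So a computable bound for $K$ would decide mortality. □

**Remark 1**

1. By Tarski's theorem, (a) covers every condition built from rational polynomial inequalities and quantifiers over finitely many real variables. This includes determinant conditions, the usual constraint qualifications, and conditions on the KKT points of auxiliary quadratic programs.
2. The problems in Theorem 1 satisfy the hypotheses [9, (4.1)]. Since $\Phi(z^*+\cdot)$ is locally positively homogeneous with a unique zero, they also satisfy $\|z-z^*\|=O(\|\Phi(z)\|)$ near $z^*$.

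## 3 Representations of Turing machines

### 3.1 A register machine with a fixed graph

A *register machine* is a finite directed graph acting on vectors $u\in\mathbb R^4$. From each node there leaves either no edge, or one unlabelled edge, or two edges labelled $(i,1)$ and $(i,-1)$ with the same $i\in\{1,\dots,4\}$. Each edge $e$ carries a rational map

$$f_e(u)_i=\mu_{e,i}u_i+\delta_{e,i},\qquad 0<\mu_{e,i}\le4,\quad|\delta_{e,i}|\le2 .$$

A *run* is a path $e_0,e_1,\dots$ with vectors $u^{l+1}=f_{e_l}(u^l)$ such that, for each of its edges $e_l$,

$$\|u^l\|_\infty\le\tfrac32,\qquad\text{and}\quad\sigma u_i^l>0\ \text{ if $e_l$ has the label }(i,\sigma).$$

The run is *safe* if these conditions hold in the stronger form $\|u^l\|_\infty\le\frac23$ and $\sigma u^l_i\ge\frac13$.

**Lemma 2** *There is a fixed labelled graph for which one can compute, from $\mathcal T$, maps $f_e$ with the following properties. If $\mathcal T$ is mortal, the lengths of the runs are bounded. Otherwise there is an infinite safe run.* ◇

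*Proof. Instructions.* Bits are $\pm1$. We regard two infinite stacks as a binary tape, with the head on the top bit of stack 1. An *instruction* pops two bits from stack 1 and one from stack 2. Depending on these bits, it either stops or pushes at most three bits on each stack.

There are finitely many instructions. They include head moves, conditional stopping, insertion, deletion and copying of a bit, and the exchange or NAND of two neighbors. Hence, for every Boolean map, some fixed word of instructions replaces a window of given length by its image. They also include the *conditional carry*: if the scanned bit is $1$, exchange it with its right neighbor and follow it, and otherwise do nothing.

We may suppose that $\mathcal T$ moves its head in each step. Adding states and symbols at which it halts, we may also suppose that both are all the words of some length $\ell$. These changes do not affect mortality. Write the state in front of the scanned symbol, with the binary head on the first bit of the state. Then every binary tape is a configuration.

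One step of $\mathcal T$ changes the window (left symbol, state, scanned symbol) into another word of length $3\ell$, in which the state comes first or last. To execute it, compute this word preceded by a halting bit and a direction bit, the latter being $1$ for a move to the right. Test and delete the halting bit, apply the conditional carry $2\ell$ times, and delete the direction bit. So one step of $\mathcal T$ is executed by a computable word $\pi$ of instructions.

*The graph.* Starting at a root, pop a fixed number of bits from a third stack. They name an instruction, the command *reload*, or a dead end. An instruction is executed by single pops and pushes, after which we return to the root unless it stops. Reload is a single edge to the root, which pushes the code of the word $(\pi,\text{reload})$ on stack 3. Only the pushed code depends on $\mathcal T$.

*The maps.* Represent the content $\sigma_1\sigma_2\dots$ of stack $i\le3$ by $u_i=2\sum_l\sigma_l4^{-l}$, so that $\frac13\le\sigma_1u_i\le\frac23$. Pushing $\sigma$ is the map $u_i\mapsto(u_i+2\sigma)/4$. A pop is a pair of edges labelled $(i,\sigma)$, with the inverse maps $u_i\mapsto4u_i-2\sigma$. Reload acts on $u_3$ by a composition of pushes.

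The register $u_4$ is a clock. Let $N$ bound the number of edges needed to execute $(\pi,\text{reload})$. Reload divides $u_4$ by 4, and every other edge adds $1/(2N)$ to it.

If $\mathcal T$ is not mortal, start at the root with an immortal configuration, the code on top of stack 3, and $u_4=0$. Then $u_4$ stays in $[0,\frac23]$, and we obtain an infinite safe run.

Now take any run and split the reloads into single pushes. Pushes map $[-\frac32,\frac32]$ into itself, so each push starts from this interval. We claim that a pop whose matching push belongs to the run reads the pushed bit $\sigma$. By induction, the operations between the two cancel. So the register has the value $(u_i+2\sigma)/4$ with $|u_i|\le\frac32$, which has the sign $\sigma$.

The unmatched pops can be explained by suitable initial stack contents. Thus the path is a genuine computation with three stacks. Because of the clock, a reload occurs within $6N+2$ edges. From then on the path simulates $\mathcal T$ from some configuration, so its length is bounded if $\mathcal T$ is mortal. □

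### 3.2 Layers and gates

We pass to homogeneous coordinates $v=(v_0,\dots,v_4)$. Put

$$V(u)=\Big(1,\frac{u_1+20}{1000},\dots,\frac{u_4+20}{1000}\Big),\qquad U_i(v)=1000v_i-20v_0,$$

so that $U_i(V(u))=u_i$. The invertible matrix $W_e$ given by

$$(W_ev)_0=v_0,\qquad (W_ev)_i=\mu_{e,i}v_i+\frac{\delta_{e,i}+20(1-\mu_{e,i})}{1000}\,v_0$$

satisfies $W_eV(u)=V(f_e(u))$ and $\|W_e\|_1\le4$. Its off-diagonal entries have modulus at most $0.062$. Hence, for $v=V(u)$ with $\|u\|_\infty\le\frac23$,

$$v_i\ge0.019,\qquad\|v\|_1\le1.084,\qquad W_e^{\mathsf T}v>0. \tag{3.1}$$

A *layer* is a pair $(e,l)$ of an edge and a *level* $l\in\{1,\dots,42\}$. We draw *arcs* $(e,l)\to(e,l+1)$, and $(e,42)\to(e',1)$ whenever $e'$ starts where $e$ ends. Let $\Pi(r)$ be the set of layers from which the layer $r$ is reached by exactly two arcs.

To each layer $r=(e,l)$ we attach a matrix $W_r$ and a linear form $h_r$ on $\mathbb R^5$. Here $\mathbf 1$ denotes a vector of ones.

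- $W_r=W_e$ if $l=1$, and $W_r=I$ otherwise.
- For $l=1,2$, put $h_r(v)=\sigma U_i(v)-\frac14\mathbf 1^{\mathsf T}v$ if $e$ has the label $(i,\sigma)$, and $h_r(v)=v_0$ if $e$ is unlabelled.
- For $l=3,\dots,42$, let $h_r$ run five times through the list of the eight forms

$$\tilde v_0\pm U_i(\tilde v),\qquad i=1,\dots,4,\qquad\text{where }\tilde v=W_e^{-1}v. \tag{3.2}$$

A vector $\omega\in\mathbb R^d$ will consist of one *block* $\omega_p\in\mathbb R^5$ for each layer $p$, so $d$ does not depend on $\mathcal T$. We identify a layer with the set of its five coordinates.

Let $W$ be the $(d,d)$-matrix with the block $W_r$ at position $(r,p)$ for each arc $p\to r$, and zeros elsewhere. Choose a rational $\kappa\in(0,1]$ such that all coefficients of all forms $\kappa h_r$ have modulus at most $\frac12$, and put $\gamma=\kappa/16$. Let $\Gamma$ be the $(d,d)$-matrix whose five rows in layer $r$ all equal the form

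$$\Gamma_r\omega=\sum_{p\in\Pi(r)}\big(\mathbf 1^{\mathsf T}\omega_p+\kappa h_r(\omega_p)\big).$$

We say that $r$ is *open at* $\omega$ if $\Gamma_r\omega\ge(1-\gamma)\|\omega\|_1$.

A *chain* is a sequence of nonzero vectors $\bar\omega^k$, each supported on a single layer $p_k$, such that (as far as these terms exist):

- $\bar\omega^{k+1}$ arises from $(W+W^{\mathsf T})\bar\omega^k$ by *deleting* some coordinates, that is, replacing them by zero;
- $p_{k+2}$ is open at $\bar\omega^k$.

**Lemma 3** *(a) At each $\omega\ne0$, at most one layer is open.*

*(b) If $\mathcal T$ is mortal, the lengths of the chains are bounded.*

*(c) Otherwise there are an infinite path $p_0\to p_1\to\cdots$ and blocks $\bar v^k\in\{V(u):\|u\|_\infty\le\frac23\}$ with $\bar v^{k+1}=W_{p_{k+1}}\bar v^k$, such that the vector $\bar\omega^k$ with the single block $\bar v^k$ in layer $p_k$ satisfies*

$$\Gamma_r\bar\omega^k\ge(1+\tfrac\gamma2)\|\bar\omega^k\|_1\ \ (r=p_{k+2}),\qquad \Gamma_r\bar\omega^k\le(1-\tfrac\gamma2)\|\bar\omega^k\|_1\ \ (r\ne p_{k+2}).\quad\diamond$$

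*Proof.* (a) Let $r\ne r'$. If $\Pi(r)$ and $\Pi(r')$ are disjoint, the coefficients of $\Gamma_r+\Gamma_{r'}$ lie in $[0,\frac32]$. Otherwise $r$ and $r'$ have the same level, 1 or 2, and belong to the two edges leaving one node. Then $\Pi(r)=\Pi(r')$ and

$$h_r+h_{r'}=-\tfrac12\mathbf 1^{\mathsf T}. \tag{3.3}$$

In both cases $(\Gamma_r+\Gamma_{r'})\omega\le(2-\frac\kappa2)\|\omega\|_1<2(1-\gamma)\|\omega\|_1$.

(b) Take a long chain, with blocks $v^k$. Openness gives

$$p_k\in\Pi(p_{k+2}),\qquad h_{p_{k+2}}(v^k)\ge-\tfrac1{16}\|v^k\|_1. \tag{3.4}$$

Modulo 42, the level changes by $\pm1$ in one step and by $2$ in two steps. So all steps follow the arcs forward, and $v^{k+1}$ arises from $W_{p_{k+1}}v^k$ by deletions.

Consider a complete passage through the 42 layers of an edge $e$, preceded by a block $\hat v$. The blocks are nonzero, and after level 1 they change only by deletions, hence at most four times. So the block equals a constant vector $v$ on one of the five groups of levels 1–8, …, 33–40. By (3.2) and (3.4), $\tilde v=W_e^{-1}v$ satisfies

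$$|U_i(\tilde v)|\le\tilde v_0+\tfrac14\|\tilde v\|_1\qquad(i=1,\dots,4).$$

It follows that $1000|\tilde v_i|\le21|\tilde v_0|+\frac14\|\tilde v\|_1$, hence $\|\tilde v\|_1\le2|\tilde v_0|$, and then $|U_i(\tilde v)|\le\tilde v_0+\frac12|\tilde v_0|$. Therefore

$$\tilde v=\tilde v_0V(u)\quad\text{with}\quad\tilde v_0>0,\quad\|u\|_\infty\le\tfrac32.$$

Since $\|f_e(u)\|_\infty\le8$, the vector $v=\tilde v_0V(f_e(u))$ is positive. So nothing was deleted between $\hat v$ and $v$, which means $\hat v=\tilde v>0$. If $e$ has the label $(i,\sigma)$, then (3.4) for the layer $(e,2)$ gives $\sigma U_i(\hat v)\ge\frac3{16}\|\hat v\|_1>0$.

If a further complete passage follows, the same argument shows that the last block of the present passage is positive, and hence equal to $v$. So the consecutive complete passages form a run, and Lemma 2 applies.

(c) Take an infinite safe run and put the block $v=V(u^{l+1})$ on all layers of its $l$-th edge. For $r=p_{k+2}$ we have

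$$h_r(v)\ge\tfrac13-\tfrac14\cdot1.084\ge\tfrac1{20}\|v\|_1,$$

and $\kappa/20>\gamma/2$. For any other $r$, either $\Gamma_r\bar\omega^k=0$, or $h_r(v)\le-\frac12\|v\|_1$ by (3.3). □

## 4 The assigned projection problem

### 4.1 The data

Choose an integer $\Lambda$ such that $S=\Lambda I+W+W^{\mathsf T}$ is positive definite. Choose an integer $L\ge4$ which bounds $d$, $\|S\|_1$, $\|\Gamma\|_1$ and all $\|W_e^{-1}\|_1$. Put

$$\eta=\frac{\gamma}{200L^2},\qquad\theta=\frac{\eta^2}{1+\Lambda\eta^2}\le\frac1{4L^4}.$$

By an $LDL^{\mathsf T}$ factorization and the four-square theorem, one can compute $M\in\mathbb Q^{4d\times d}$ with $2M^{\mathsf T}M=\eta^2S$. Put $G=\eta^{-1}\Gamma S^{-1}M^{\mathsf T}$ and $R=I+\frac\eta2\mathbf 1\mathbf 1^{\mathsf T}$. Then

$$2M^{\mathsf T}M=\eta^2S,\qquad 2GM=\eta\Gamma,\qquad R^2=I+\eta\big(1+\tfrac{\eta d}4\big)\mathbf 1\mathbf 1^{\mathsf T}. \tag{4.1}$$

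With $x=(\xi,\zeta)\in\mathbb R^{4d}\times\mathbb R^d$, our problem is

$$\begin{array}{ll}\min&\tfrac12\|\xi-\mathbf 1\|^2+\tfrac12\|\zeta\|^2\\[2pt]
\text{s.t.}&\xi\le0,\qquad R\zeta+G\xi+M^{\mathsf T}\xi\le0,\qquad R\zeta+G\xi-M^{\mathsf T}\xi\le0.\end{array}\tag{4.2}$$

It has the form (1.1) with $n=5d$ and $m=6d$. The point $\xi=-\mathbf 1$, $\zeta=-t\mathbf 1$ with large $t$ is a Slater point.

Write $y=(\lambda,a,b)$ according to the three groups of constraints. Then $x^*=0$, $y^*=(\mathbf 1,0,0)$ is a zero of $\Phi$. Any zero has $x=0$ by strong convexity, hence $y\ge0$ and $R(a+b)=0$. This forces $a=b=0$ and $\lambda=\mathbf 1$, so the zero is unique.

We call the constraints with multipliers $a_j$ and $b_j$ the *twins* of the coordinate $j\in\{1,\dots,d\}$. The computation will be carried by

$$\omega=\tfrac12(a-b).$$

The matrix $M$ passes $\omega$ on to those neighboring coordinates whose twins both belong to $J$. The matrices $G$ and $R$ allow both twins to belong to the next set $J$ only if their layer is open. We now make this precise.

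### 4.2 Estimates for one step

Consider iterates $z^k$ near $z^*$, generated by (2.2) with $\tau=\tau(z^k)=O(\varepsilon_k)$ and *arbitrary* sets $J_k$ which contain the first group of constraints. Step $k$ is called *proper* if $J_k$ satisfies (2.1). A coordinate is *free* in step $k$ if both its twins are in $J_k$, and *locked* if neither is. Let $F_k$ be the set of free coordinates. Define the injective linear map $E$ by

$$E\omega=(x;\lambda,a,b)=(0;\,-2M\omega,\ \omega,\,-\omega).$$

The constants in $O(\cdot)$ may depend on the problem and the rule, but not on $k$ or $z^0$. By Lemma 1, $\varepsilon_{k+1}=O(\varepsilon_k)$. Within step $k$ we drop the index and mark the new iterate by a prime. For $k\ge1$, the symbols $\simeq$ and $\lesssim$ denote equality and inequality up to an additive term $O(\varepsilon_{k-1}^2)$.

Let $\hat a',\hat b'$ be $a',b'$ with the components outside $J_k$ replaced by zero, and put

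$$s=\frac{\hat a'+\hat b'}\tau,\qquad\alpha=-\frac{R\zeta'+G\xi'}\tau,\qquad\beta=-\frac{M^{\mathsf T}\xi'}\tau,\qquad\phi=\frac{s-\alpha}\eta .$$

The equations (2.2) for the twins then read, exactly,

$$\begin{array}{lll}
\text{twin in }J_k:&a_j-a_j'=\alpha_j+\beta_j,& b_j-b_j'=\alpha_j-\beta_j,\\[3pt]
\text{twin not in }J_k:&\frac{1+\chi\tau}{\tau}a_j'=-\alpha_j-\beta_j+\chi a_j,\quad&\frac{1+\chi\tau}{\tau}b_j'=-\alpha_j+\beta_j+\chi b_j.
\end{array}\tag{4.3}$$

**Lemma 4 (Transport)** *For $k\ge0$,*

$$z^{k+1}-z^*=E\omega^{k+1}+O(\varepsilon_k^2),\qquad\omega_j^{k+1}=O(\varepsilon_k^2)\quad(j\notin F_k). \tag{4.4}$$

*In each step $k\ge1$,*

$$\beta\simeq-\eta^2S(\omega-\omega'),\qquad\phi\simeq\Gamma(\omega-\omega')-\big(1+\tfrac{\eta d}4\big)(\mathbf 1^{\mathsf T}s)\mathbf 1. \tag{4.5}$$

*If, in addition, $F_k$ lies in one layer and $\omega_j\simeq0$ on $F_k$, then*

$$\omega_j'\simeq\theta\big((W+W^{\mathsf T})\omega\big)_j\qquad(j\in F_k). \tag{4.6}$$

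◇

*Proof.* The first line of (2.2) says

$$\begin{aligned}\zeta'+R(\hat a'+\hat b')&=-\chi\tau(\zeta'-\zeta),\\ \xi'+\lambda'-\mathbf 1+G^{\mathsf T}(\hat a'+\hat b')+M(\hat a'-\hat b')&=-\chi\tau(\xi'-\xi).\end{aligned}$$

By Lemma 1, $x'$, $a'-\hat a'$ and $b'-\hat b'$ are $O(\varepsilon_k^2)$. Hence so are $a'+b'$ and $\lambda'-\mathbf 1+2M\omega'$. If $j\notin F_k$, one of $a_j',b_j'$ is $O(\varepsilon_k^2)$, and therefore both are. This proves (4.4).

For $k\ge1$, (4.4) applies to both $z$ and $z'$. Thus

$$\xi'/\tau=\lambda'-\lambda\simeq2M(\omega-\omega'),\qquad\zeta'/\tau=-Rs-\chi(\zeta'-\zeta)\simeq-Rs,$$

and (4.1) yields (4.5). No error term was divided by $\tau$, so no lower bound on $\tau$ is needed.

For $j\in F_k$, (4.3) gives $\omega_j-\omega_j'=\beta_j$. Under the additional assumptions, $(S\omega')_j\simeq\Lambda\omega_j'$ and $(S\omega)_j\simeq((W+W^{\mathsf T})\omega)_j$. So (4.6) follows from (4.5). □

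**Lemma 5 (Gates)** *Let step $k\ge1$ be proper and put $\nu=\|\omega\|_1$. Then $a_j\simeq b_j\simeq0$ for all free and all locked $j$. Moreover:*

*(a) $\|\omega'\|_1\lesssim\|\beta\|_1\lesssim\eta\gamma\nu/10$.*

*(b) For all $j$, $\ \big|s_j-|\omega_j|\big|\lesssim\gamma\nu/10$ and $|\phi_j-(\Gamma\omega)_j+\nu|\lesssim\gamma\nu/10$.*

*(c) If $a_j'\ge0$ and $b_j'\ge0$, then $(1-\gamma/5)\nu\lesssim(\Gamma\omega)_j$.* ◇

*Proof.* If $j$ is free or locked, then $a_j$ and $b_j$ are both nonnegative or both nonpositive. Since $a_j+b_j\simeq0$, the first assertion follows.

(a) We have $\omega_j'\simeq-\beta_j$ on $F_k$ and $\omega_j'\simeq0$ elsewhere. Together with (4.5),

$$\|\omega'\|_1\lesssim\|\beta\|_1\lesssim L\eta^2(\nu+\|\omega'\|_1).$$

Hence $\|\beta\|_1\lesssim2L\eta^2\nu\le\eta\gamma\nu/10$.

(b) If $j$ is locked, then $s_j=0\simeq\omega_j$. If $j$ is free, adding the two equations in (4.3) gives $\alpha_j\simeq0\simeq\omega_j$. If only the $a$-twin is in $J_k$, then $0\le a_j\simeq\omega_j$ and $a_j'\simeq0$, so

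$$\alpha_j\simeq|\omega_j|-\beta_j. \tag{4.7}$$

If only the $b$-twin is in $J_k$, we similarly get $\alpha_j\simeq|\omega_j|+\beta_j$. Since $s=\alpha+\eta\phi$, in all cases

$$\big|s_j-|\omega_j|\big|\lesssim\eta|\phi_j|+|\beta_j|.$$

Let $t=\sum_j\big|s_j-|\omega_j|\big|$. Summation, (a) and (4.5) give

$$t\lesssim L\eta\|\phi\|_\infty+2L\eta^2\nu,\qquad\|\phi\|_\infty\lesssim4L\nu+2t.$$

As $L\eta\le\frac14$, this implies $t\lesssim9L^2\eta\nu\le\gamma\nu/10$. Using (4.5) once more,

$$|\phi_j-(\Gamma\omega)_j+\nu|\lesssim L\|\omega'\|_1+2t+\tfrac14L\eta\nu\lesssim20L^2\eta\nu=\gamma\nu/10 .$$

(c) Here $s_j\ge0$. If $j$ is free, then $\alpha_j\simeq0$. Otherwise one of its twins is outside $J_k$. That twin has a nonpositive old multiplier and a nonnegative new one, so (4.3) gives $\alpha_j\le|\beta_j|$. In both cases $-\phi_j\lesssim|\beta_j|/\eta\lesssim\gamma\nu/10$. Now apply (b). □

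## 5 Behavior of the Newton sequences

### 5.1 Proof of Theorem 1 (i) and (ii)

Near $z^*$ we have $\lambda>0$. So section 4.2 applies to Newton sequences, and all their steps are proper.

(i) Lemma 5 (a) gives $\|\omega^{k+1}\|_1\le\frac12\|\omega^k\|_1+O(\varepsilon_{k-1}^2)$ for $k\ge1$. With (4.4) we obtain, for each fixed $k$ and small $\varepsilon_0$,

$$\varepsilon_k\le C'2^{-k}\varepsilon_0+C_k\varepsilon_0^2,$$

where $C'$ does not depend on $k$. So a fixed number of steps halves the error, while the intermediate errors are $O(\varepsilon_0)$. Repeating this argument proves (i) and shows that the sequence stays near $z^*$.

(ii) By Lemma 3 (b), we can choose $K$ such that no chain has $K-2$ terms. It suffices to prove (2.3) for $k=0$. Suppose that it fails. Then there is a family of Newton sequences along which $\varepsilon_0\to0$ and $\varepsilon_K/\varepsilon_0^2\to\infty$. From $\varepsilon_{k+1}=O(\varepsilon_k)$ and (4.4), we get

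$$\|\omega^k\|_1/\varepsilon_0^2\to\infty\qquad(1\le k\le K). \tag{5.1}$$

All error terms in the first $K$ steps are $O(\varepsilon_0^2)$. We consider members sufficiently far out in this family.

Let $1\le k\le K-2$. By Lemma 5 (c) and (5.1), each layer $r$ which meets $F_{k+1}$ satisfies

$$\Gamma_r\omega^k\ge(1-\tfrac\gamma2)\|\omega^k\|_1. \tag{5.2}$$

By Lemma 3 (a), there is at most one such layer. By (4.4) and (5.1), $F_{k+1}$ is not empty. So $F_{k+1}$ lies in exactly one layer, which we call $p_{k+2}$.

Let $\bar\omega^3$ be $\omega^3$ with the coordinates outside $F_2$ deleted. For $3\le k<K$, let $\bar\omega^{k+1}$ be $\theta(W+W^{\mathsf T})\bar\omega^k$ with the coordinates outside $F_k$ deleted. By (4.4), (4.6) and induction,

$$\bar\omega^k=\omega^k+O(\varepsilon_0^2).$$

Thus $\bar\omega^k$ is nonzero and supported on $p_k$. By (5.1) and (5.2), $p_{k+2}$ is open at $\bar\omega^k$ for $k\le K-2$. Hence $\theta^{-k}\bar\omega^k$, $3\le k\le K$, is a chain with $K-2$ terms, a contradiction. □

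### 5.2 Proof of Theorem 1 (iii)

Take $p_k$ and $\bar v^k$ from Lemma 3 (c). We first prescribe the sets $J_k$. Then we choose a starting point which compensates all later error terms, by a Lyapunov–Perron argument. Finally we check that all steps are proper.

*The prescribed iteration.* Let $J_k$ consist of the first group of constraints, both twins of the coordinates in $p_{k+1}$, and the $a$-twins of the coordinates in $p_k\cup p_{k-1}$, where $p_{-1}=\emptyset$.

For small $\rho>0$, let $v$ vary in the ball $\mathcal B=\{v:\|v-\rho\bar v^0\|_1\le\rho/100\}$. Let $\omega^0$ have the single block $v$ in layer $p_0$, and put

$$z^0=z^*+E\omega^0+\rho^2(0;\,0,g,g),$$

where $g_j=0$ on $p_0$, $g_j=1$ on $p_1$, and $g_j=-1$ elsewhere. Then $y^0$ is positive on $J_0$ and negative outside it.

With $\varepsilon_{-1}:=\rho$ and $F_{-1}:=p_0$, we have $\varepsilon_0=O(\varepsilon_{-1})$, and (4.4) holds for $k=-1$. The proofs of Lemmas 4 and 5 used nothing else about the preceding step, so both lemmas now apply to $k=0$ as well.

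Iterate (2.2) with these sets $J_k$, staying at $z^*$ if it is reached. Each $z^k$ depends continuously on $v$, by continuity of the rule and, at $z^*$, by Lemma 1. Let $v^k$ be the block of $\omega^k$ in layer $p_k$. Since $F_{k-1}=p_k$ and $F_k=p_{k+1}$, Lemma 4 gives

$$v^{k+1}=\theta W_{p_{k+1}}v^k+q^k,\qquad q^k=O(\varepsilon_{k-1}^2),\qquad\varepsilon_k=O(\|v^k\|_1+\varepsilon_{k-1}^2).$$

For small $\rho$, induction shows that $\|v^k\|_1\le2\rho(2L\theta)^k$ and $\varepsilon_k=O(\rho(2L\theta)^k)$, uniformly on $\mathcal B$. Indeed, the linear term uses at most half of the next bound, and the remainder is $O(\rho^2(2L\theta)^{2k})$ with $2L\theta<1$. In particular, the iterates stay near $z^*$.

*The starting point.* Put $T_k=\theta^kW_{p_k}\cdots W_{p_1}$ and $T_0=I$. Since $4L^4\theta\le1$,

$$\|T_{k+1}^{-1}q^k\|_1=O\big(\rho^2(4L^3\theta)^k\big)=O(\rho^2L^{-k}).$$

So $\Psi(v)=\sum_{k\ge0}T_{k+1}^{-1}q^k$ is continuous on $\mathcal B$ and of size $O(\rho^2)$. For small $\rho$, Brouwer's theorem gives $v\in\mathcal B$ with $v=\rho\bar v^0-\Psi(v)$. For this $v$,

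$$v^k=T_k\Big(\rho\bar v^0-\sum_{i\ge k}T_{i+1}^{-1}q^i\Big)=\rho\theta^k\big(\bar v^k+O(\rho)\big). \tag{5.3}$$

Also $\varepsilon_{k-1}^2=O(\rho^2\theta^k)$, because $4L^2\theta\le1$. Hence every error term of step $k$ is $O(\rho)\nu$, where $\nu=\|\omega^k\|_1$. Moreover, (4.4) and (5.3) yield (2.4) with a constant independent of $\rho$.

*The signs.* We show by induction that, for small $\rho$, $y^k$ is positive on $J_k$ and negative outside it. This is known for $k=0$. Assume it for $k$, so that step $k$ is proper. Lemma 3 (c), Lemma 5 and (5.3) give

$$\phi_j\ge\tfrac13\gamma\nu\ \ (j\in p_{k+2}),\qquad\phi_j\le-\tfrac13\gamma\nu\ \ (j\notin p_{k+2}),\qquad|\beta_j|\le\tfrac19\eta\gamma\nu\ \ (\text{all }j). \tag{5.4}$$

Clearly $\lambda'>0$. The layers $p_{k-1},\dots,p_{k+2}$ are distinct, and there are four cases for the twins.

*Case 1: $j\in p_{k+1}$.* Here $a_j'\simeq\omega_j'\simeq-b_j'$. By (3.1) and (5.3), $a_j'>0>b_j'$.

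*Case 2: $j\in p_k$.* By (3.1) and (5.3), $\omega_j\ge\nu/60$. Since $\gamma\le\frac1{16}$, Lemma 5 (b) gives $a_j'=\tau s_j>0$. By (4.7) and (5.4), $\alpha_j-\beta_j>0$. As $b_j<0$, (4.3) gives $b_j'<0$.

*Case 3: $j\in p_{k-1}$.* Now $a_j\simeq b_j\simeq0$, and $\alpha_j\simeq-\beta_j$ by (4.7). So (5.4) gives $a_j'=\tau(\alpha_j+\eta\phi_j)<0$. The levels of $p_{k-1}$ and $p_{k+1}$ differ by 2 modulo 42, so $(S\omega')_j\simeq0$. Hence, by (4.3) and (4.5),

$$\frac{1+\chi\tau}\tau\,b'_{p_{k-1}}\simeq2\beta_{p_{k-1}}\simeq-2\eta^2W_{p_k}^{\mathsf T}v^k.$$

By (3.1) and compactness, the entries of $W_{p_k}^{\mathsf T}\bar v^k$ have a positive lower bound independent of $k$. Thus $b_j'<0$.

*Case 4: $j$ is locked.* Then $s_j=0$, $\alpha_j=-\eta\phi_j$ and $a_j\simeq b_j\simeq0$. By (4.3) and (5.4), both $a_j'$ and $b_j'$ have the sign of $\phi_j$. So they are positive on $p_{k+2}$ and negative otherwise.

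These are exactly the signs required by $J_{k+1}$, and the necessary smallness of $\rho$ does not depend on $k$. So the prescribed iteration is the Newton sequence of $z^0$. Since $\rho$ can be arbitrarily small, the proof of Theorem 1 is complete. □

## 6 Conclusions

For the two perturbations considered here, the search for weaker regularity conditions has no checkable end point. Each checkable sufficient condition misses infinitely many projection problems of one fixed size on which the method is multi-step quadratic. Even on the fast problems, with $\tau=\|\Phi\|$, the number of steps needed to square the error has no computable bound. Neither nonconvexity, nor nonunique multipliers, nor a missing error bound is responsible. The effect comes from linearly dependent active gradients, combined with the choice of the Newton matrix by the signs of $y$.

The result refers to exact arithmetic and to all starting points near the solution. We do not claim that the slow starting points have positive measure. Our dimensions are very large, and the least size at which undecidability occurs remains open. So does the case of rules which choose the components $t_i$ of the perturbation separately.
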